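\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lstd}{\widehat\lambda^{\mathrm{std}}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\per{per}

\begin{document}
\title{An isoperimetric law for robust estimation of the intensity\\ of a planar point process}
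\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary planar point process is observed in a large square $W$, after its points have been altered arbitrarily in an unknown region of arbitrary shape. The region has area at most $\varepsilon|W|$, with $\varepsilon<1/2$, and perimeter at most $L$. We determine how accurately the intensity $\lambda$ can be estimated. For a Poisson process and $|W|^{1/2}\ll L\ll|W|$, the minimax error is equivalent to
\[
\frac{L}{(1-2\varepsilon)|W|}\sqrt{\frac{\lambda\log\log(|W|/L)}{2\pi}}
\]
if the region is independent of the process, and to twice this quantity if it may depend on it. The upper bound comes from a new estimator, which trims cell counts at all scales. For mixing processes, with perimeters measured at a coarser resolution, the same law is attained without knowledge of the model, of $L$ or of the way the region is chosen, and it cannot be improved for cluster processes. The estimator loses no efficiency when the perimeter is below an explicit threshold, which is sharp.

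\medskip\noindent\textit{Keywords:} adaptive estimation; minimax constant; outliers; perimeter; spatial point process.
\end{abstract}

\section{Introduction}

The intensity $\lambda$ of a stationary point process $\bX$ enters almost every summary statistic of a point pattern. It is usually estimated by $\lstd=N(W)/|W|$, where $N(W)$ counts the points in the window $W$. For weakly dependent processes, $\lstd$ is approximately normal with a variance of the form $\sigma^2/|W|$. Recorded patterns, however, are often wrong in parts of the window. A road or a clearing removes trees from a forest, and a stain adds particles to a microscope image. One such defect is enough to ruin $\lstd$.

Early robust procedures are due to \citet{berndt}, who used Voronoi cells, and to \citet{assuncao}, who studied M-estimators for Poisson models. \citet{coeurjolly} proposed a model-free estimator with an asymptotic theory: split $W$ into cells and take the median of the jittered counts. He proved asymptotic normality, with limiting variance $\pi\sigma^2/2$ for a class of Cox processes, and \citet{biscio} treated determinantal processes. In both papers the theorems concern uncontaminated patterns and robustness is assessed by simulation. The choice of the number of cells is left open in the first and is made by an empirical rule in the second.

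More is known about medians of block means outside spatial statistics. See \citet{minsker} for the role of the normal approximation, \citet{dejuan} for optimality when a given fraction of the sample is corrupted, and \citet{lovas} for mixing data with corrupted blocks. The closest lower bound we know of is due to \citet{qiao}: if data come in batches of size $c$ and a fraction $\varepsilon$ of the batches is corrupted, the optimal error has order $\varepsilon/\sqrt c$. In these works the units that can be corrupted are given in advance. A point pattern has no such units, since its defects have unknown positions, sizes and shapes.

In this paper we ask how much a contaminated region must cost, and which estimator pays no more than that. In the plane, the answer is governed by the \emph{perimeter} of the region. If its area is at most $\varepsilon|W|$ and its perimeter, measured at resolution $\rho$, is at most $L$, the optimal error is
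\begin{equation}\label{eq:law}
(1+o(1))\;\frac{\chi\,\sigma L}{(1-2\varepsilon)|W|}\,\sqrt{\frac{1}{2\pi}\log\log\frac{|W|}{\rho L}},
\qquad |W|^{1/2}\ll L\ll |W|/\rho .
\end{equation}
Here $\chi=1$ if the region is independent of $\bX$, and $\chi=2$ if it may be chosen after looking at $\bX$. We prove \eqref{eq:law} for Poisson processes over this whole range and at every resolution $\rho\ge1$. We prove the lower bound for Poisson cluster processes as well. Our main estimator attains \eqref{eq:law}, for $L$ a power below the upper end of the range, for every process whose cell counts admit a good enough Gaussian approximation. It uses neither the model, nor $\sigma$, $L$ or $\chi$, and on clean data it is equivalent to $\lstd$. By contrast, the median of cell counts loses a power of $|W|/(\rho L)$, however its dyadic grid is chosen.

The form of \eqref{eq:law} can be understood as follows. A patch $D$ can hide an excess of order $\sigma\sqrt{|D|}$ points. In the plane $\sqrt{|D|}\le\per(D)/(2\sqrt\pi)$, with equality for discs of every radius, so all scales are equally dangerous. This is the balance found by \citet{imry} in disordered systems. When the discs are spread over $I$ scales, each of them can be about $\sqrt{2\log I}$ standard deviations off without being noticed, and $I$ is logarithmic. It is not obvious that irregular shapes do no better. Indeed, for white noise on an $n\times n$ grid, the largest ratio of the sum over a connected set to its perimeter has order $(\log n)^{3/4}$ \citep{ding}. A uniform bound on the counts of all admissible regions therefore cannot give \eqref{eq:law}.

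Our estimator is built on a trimmed sum which charges the square root of the discarded area, iterated along a random tree of cells. Several ingredients are borrowed. Clipping goes back to \citet{huber}, and a robust statistic is iterated along a tree in the remedian of \citet{rousseeuw}. Randomly shifted trees are used by \citet{arora}. The passage from tests to an estimator is in the spirit of \citet{lecue}.

Section~\ref{sec:background} describes the contamination model and Section~\ref{sec:estimator} defines the estimator. The main results are in Section~\ref{sec:results}. Section~\ref{sec:median} compares them with the median-based estimator, and Section~\ref{sec:conclusion} lists limitations and open questions. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Background on point processes and contamination}\label{sec:background}

Let $\bX$ be a stationary point process in $\R^2$ with intensity $\lambda>0$, and let $N(B)$ be its number of points in $B$. The window is $W_n=[0,n)^2$. Throughout, $\lstd=N(W_n)/n^2$ is computed from the \emph{uncontaminated} pattern.

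By a \emph{cluster process} we mean the union of i.i.d.\ finite clusters attached to the points, called centres, of a stationary Poisson process. We require that each cluster lies within a fixed distance $R$ of its centre, and that its size has a finite exponential moment. The Poisson process (with $R=0$) and the Mat\'ern cluster process are examples. For these processes $\sigma^2=\lim n^{-2}\Var N(W_n)$ is the intensity of the centres times the second moment of the cluster size.

\begin{definition}
A bounded Borel set $A\subset\R^2$ has perimeter at most $L$ at resolution $\rho$ if its boundary is covered by finitely many closed curves whose lengths $l_i$ satisfy $\sum_i (l_i\vee\rho)\le L$.
\end{definition}

The set may have any number of components and holes, and the curves need not be simple. Perimeter bounds add under unions. Some resolution $\rho>0$ is necessary, since otherwise all the points could be erased at no cost with tiny discs.

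Fix $\varepsilon\in(0,1/2)$ and sequences $L_n\ge0$ and $\rho_n\ge1$.

\begin{definition}
A random finite pattern $\bY\subset W_n$ is a contamination of $\bX$ if $\bY$ and $\bX\cap W_n$ coincide outside a possibly random set $A\subset W_n$, with $|A|\le\varepsilon n^2$ and perimeter at most $L_n$ at resolution $\rho_n$. The contamination is blind if $A$, together with its curves, is independent of $\bX$.
\end{definition}

In both cases $\bY\cap A$ is unrestricted. We put $\chi=1$ in statements about blind contaminations and $\chi=2$ in statements about arbitrary ones. Any randomization used by an estimator is independent of $(\bX,A,\bY)$ and of the curves. We write $N_\bY(B)$ for the counts of $\bY$, and set
\begin{equation}\label{eq:notation}
p_n=\frac{L_n}{n},\qquad \Lambda_n=\frac{n}{\rho_n(1\vee p_n)},\qquad \ell_n=\sqrt{2\log\log\Lambda_n},\qquad
r_n=\frac{\sigma\,p_n\ell_n}{2\sqrt\pi\,(1-2\varepsilon)\,n}.
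\end{equation}
We always have $\Lambda_n\to\infty$. When $p_n\ge1$, the main term of \eqref{eq:law} is $\chi r_n$. Finally, $x^\pm$ are the positive and negative parts of $x$, and $[x]_t=(x\wedge t)\vee(-t)$.

\section{Multiscale trimmed estimator of $\lambda$}\label{sec:estimator}

Split $W_n$ into $k_n=\nu^2$ equal half-open squares of area $c_n$, called \emph{pixels}, where $\nu$ is a power of two. In the next two paragraphs the unit of length is the side of a pixel.

\paragraph{The tree.} Let $a=a_n\to\infty$. Unless stated otherwise, $a=(\log\log k_n)^{1/6}$. Let $b=2^q$ be the largest power of two not exceeding $\sqrt a$. We take $n$ so large that $a\ge16$ and
\[
\beta=1-2\varepsilon-a^{-1/4}>0 .
\]
Draw $q_0$ uniformly from $\{1,\dots,q\}$. Put $h_0=1$ and $h_j=(2^{q_0}b^{j-1})\wedge\nu$ for $1\le j\le J$, where $J$ is the first index with $h_J=\nu$. Draw independently a uniform vector in $\{0,\dots,\nu-1\}^2$. Let $\cD_j$ be the partition of the window into squares of side $h_j$, translated by this vector modulo $\nu$. Its elements are the \emph{cells of level $j$}. Thus $\cD_0$ is the set of pixels, $\cD_J=\{W_n\}$, and each cell of level $j\ge1$ has at most $b^2$ children.

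\paragraph{Trimmed sums.} Let $K_0=a$ and $K_j=a+\sqrt{2\log j}$ for $j\ge1$. For vectors $y\ge0$ and $x$ indexed by the children of a cell of level $j$, define
\begin{equation}\label{eq:trim}
T_j(y)=\min_{I}\Big\{\sum_{i\notin I}y_i+K_j\,h_{j-1}\sqrt{\#I}\Big\},\qquad f_j(x)=T_j(x^+)-T_j(x^-).
\end{equation}
The minimum runs over all sets $I$ of children, and is found by sorting $y$. Given scores $z=(z_C)_{C\in\cD_0}$, put $V_C(z)=z_C$ and, recursively,
\[
V_Q(z)=f_j\big((V_{Q'}(z))_{Q'\text{ child of }Q}\big),\qquad Q\in\cD_j .
\]
A \emph{piece} is a union $S$ of children of a single cell. Its level $j(S)$ is the level of that cell. We denote by $v_S(z)$ the sum of $|V_{Q'}(z)|$ over the children $Q'$ that form $S$.

\begin{proposition}\label{prop:det}
Each $V_Q$ is odd, and is nondecreasing and $1$-Lipschitz in every coordinate. Let $Q\in\cD_m$ and let $\cS$ be a family of pieces contained in $Q$, with levels at most $m$. If $z_C=z_C'$ for all the pixels of $Q$ outside these pieces, then
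\[
|V_Q(z')-V_Q(z)|\le\sum_{S\in\cS}\Big\{K_{j(S)}\sqrt{|S|}+\big(K_{j(S)}\sqrt{|S|}\big)\wedge v_S(z)\Big\}.
\]
\end{proposition}

\begin{proof}
The first properties hold for $f_j$ and pass to $V_Q$ by induction. Let $x^I$ be $x$ with the coordinates in $I$ set to zero. The square root is subadditive, so $0\le T_j(y)-T_j(y^I)\le K_jh_{j-1}\sqrt{\#I}$. Hence
\begin{equation}\label{eq:zero}
|f_j(x)-f_j(x^I)|\le \big(K_jh_{j-1}\sqrt{\#I}\big)\wedge\sum_{i\in I}|x_i| .
\end{equation}
Let $x$ and $x'$ collect the values at the children of $Q$ for $z$ and $z'$. In both vectors, set the pieces of level $m$ to zero one after the other. By \eqref{eq:zero}, this costs at most the terms of level $m$ in the stated sum. The remaining children are handled by the Lipschitz property and induction on $m$.
\end{proof}

The influence of a piece is thus bounded in terms of the square root of its area, whatever its shape. For $s\ge a/8$, let $m(s)$ be the largest level $m$ such that $sh_m/\nu\le a/2$, and $m(s)=0$ if there is none. Define
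\begin{equation}\label{eq:Gamma}
\Gamma_s(z)=\frac1\nu\sum_{Q\in\cD_{m}}\big[V_Q(z)\big]_{s h_m^2/\nu},\qquad m=m(s).
\end{equation}
This statistic lies in $[-s,s]$. It is designed to tell whether the scores have mean $s/\nu$ or $-s/\nu$.

\paragraph{The estimator.} Let $d_n$ be the power of two in $[\log k_n,2\log k_n)$, and group the pixels into squares of $d_n\times d_n$ pixels. Let $\widetilde\sigma$ be the median, over the groups, of the empirical standard deviation of the values $N_\bY(C)/\sqrt{c_n}$ in the group. Round it up to $\widehat\sigma=\exp(\lceil 1+a\log\widetilde\sigma\rceil/a)$, with $\widehat\sigma=1$ if $\widetilde\sigma=0$. Put $u=\widehat\sigma/n$ and
\[
z_C(\theta)=\frac{N_\bY(C)-\theta c_n}{\widehat\sigma\sqrt{c_n}},\qquad\theta\in\R .
\]
We define a preliminary estimator $\widetilde\lambda$, and then the final one $\widehat\lambda$, by
\begin{align}
\widetilde\lambda&=\inf_{\theta\in\R}\Big\{\theta+u\sup_{s\ge a/8}\Big(s+\beta^{-1}\Gamma_s\big(z(\theta+su)\big)\Big)^+\Big\},\label{eq:pilot}\\
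\widehat\lambda&=\widetilde\lambda+u\,\big[\nu^{-1}V_{W_n}(z(\widetilde\lambda))\big]_a .\label{eq:final}
\end{align}
The supremum in \eqref{eq:pilot} measures how much contamination is needed to explain the data by an intensity as small as $\theta$. It runs over all levels of the tree, so no cell size has to be selected. The correction \eqref{eq:final} restores efficiency. The user supplies only $\varepsilon$ and the finest resolution, through $k_n$.

\section{Asymptotic results}\label{sec:results}

\subsection{General assumptions and discussion}

The results on $\widehat\lambda$ use two assumptions. The law of $\bX$, and with it $\lambda$ and $\sigma$, may depend on $n$.

\medskip
\noindent(i) $k_n\to\infty$, $c_n\to\infty$, $\rho_n=\sqrt{c_n}$, and $p_n\le k_n^{\zeta}$ for some $\zeta<1/2$.

\medskip
\noindent(ii) For some $\sigma>0$, the process $\bX$ can be coupled with independent $\mathcal N(0,1)$ variables $(G_C)_{C\in\cD_0}$ so that
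\[
\Delta_n=\frac1{\sqrt{k_n}}\sum_{C\in\cD_0}\left|\frac{N(C)-\lambda c_n}{\sigma\sqrt{c_n}}-G_C\right|=o_\P(1+p_n\ell_n).
\]

Assumption (i) says that a defect smaller than a pixel is charged the side of a pixel, and that the boundary of $A$ meets a polynomially small fraction of the pixels. It implies $\ell_n\sim\sqrt{2\log\log k_n}$. In (ii), we may and do generate $G$ from $\bX$ and from auxiliary variables independent of everything else.

To check (ii), we use the mixing coefficient $\alpha(t)=\sup_{v\ge1}\alpha_{v,v}(t)/v$, as in \citet{coeurjolly}. Here $\alpha_{v,v}(t)$ is the supremum of $|\P(F\cap F')-\P(F)\P(F')|$ over events $F,F'$ determined by $\bX$ in two sets of area at most $v$ at distance at least $t$.

\begin{proposition}\label{prop:coupling}
(a) For a Poisson process, there is a coupling with $\sigma^2=\lambda$ and $\E\Delta_n=\mathcal O(\sqrt{k_n/c_n})$.

\noindent(b) Let $B_0=[0,1)^2$. Assume that $\E N(B_0)^5<\infty$, that $\alpha(t)$ decreases faster than every power of $t$, and that $\sigma^2=\sum_{i\in\Z^2}\Cov(N(B_0),N(B_0+i))>0$. If $c_n$ is at least a positive power of $n$, then for every $\gamma<1/6$ there is a coupling with $\E\Delta_n=\mathcal O(\sqrt{k_n}\,c_n^{-\gamma})$.
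\end{proposition}

Thus (ii) holds for all $L_n$ if $k_n/c_n\to0$ in case (a), and if $k_n\le|W_n|^{\gamma'}$ with $\gamma'<1/4$ in case (b). Longer perimeters allow finer pixels. Case (b) contains the cluster processes of Section~\ref{sec:background}. It also contains the determinantal processes with a rapidly decreasing kernel and $\sigma>0$, by the mixing bounds of \citet{poinas}. The constant in (b) is uniform over processes with common moment and mixing bounds and with $\sigma$ bounded away from zero.

\subsection{Results}

The upper bounds below hold along every sequence of contaminations, and are therefore uniform over contaminations.

\begin{theorem}\label{thm:upper}
Under Assumptions (i)--(ii), the estimator \eqref{eq:final} has the following properties.

\noindent(a) If $p_n\ge1$, then $|\widehat\lambda-\lambda|\le(\chi+o_\P(1))\,r_n$.

\noindent(b) In all cases, $|\widehat\lambda-\lstd|\le(4\chi+o_\P(1))\,r_n+o_\P(1/n)$. In particular, if
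\begin{equation}\label{eq:threshold}
L_n=o\Big(\sqrt{|W_n|/\log\log k_n}\Big),
\end{equation}
then $|W_n|^{1/2}(\widehat\lambda-\lambda)/\sigma\to\mathcal N(0,1)$ in distribution.
\end{theorem}

Under \eqref{eq:threshold}, the usual confidence interval with $\widehat\sigma$ in place of $\sigma$ is valid, since the proof shows that $\widehat\sigma/\sigma\to1$ in probability. The next theorem shows that no estimator does better.

\begin{theorem}\label{thm:lower}
Let $\bX$ be a fixed cluster process, let $\eta\in(0,1)$, and assume that $\rho_n\ge1$ and $\Lambda_n\to\infty$.

\noindent(a) If $p_n\to\infty$, there are cluster processes $\bX_n'$ with intensities $\lambda_n'=\lambda+2(1-\eta)\chi r_n$, and contaminations $\bY_n$ of $\bX$ and $\bY_n'$ of $\bX_n'$, such that the total variation distance between the laws of $\bY_n$ and $\bY_n'$ tends to zero. Consequently, every estimator $\lambda_n^*$ satisfies
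\[
\liminf_{n\to\infty}\ \max\Big\{\P\big(|\lambda_n^*(\bY_n)-\lambda|\ge(1-\eta)\chi r_n\big),\ \P\big(|\lambda_n^*(\bY_n')-\lambda_n'|\ge(1-\eta)\chi r_n\big)\Big\}\ge\frac12 .
\]
If $\bX$ is Poisson, so is $\bX_n'$.

\noindent(b) If $\bX$ is Poisson and we only assume $\liminf p_n\ell_n>0$, the same holds with $(1-2\varepsilon)r_n$ in place of $r_n$.
\end{theorem}

The processes $\bX_n'$ have the same cluster radius as $\bX$, uniformly bounded moments, and asymptotic variances tending to $\sigma^2$. Proposition~\ref{prop:coupling} applies to them uniformly. Hence the single estimator $\widehat\lambda$ attains the exact minimax constant for both kinds of contamination, and for all $L_n\gg n$ allowed by (i)--(ii).

Part (b) shows that \eqref{eq:threshold} is sharp. If it fails, then along a subsequence two Poisson intensities at a distance of order $1/n$ cannot be distinguished. No estimator can then have a centred normal limit at rate $n$ under both. Likewise, under (i)--(ii), the rate $|W_n|^{-1/2}$ is attainable if and only if $L_n=\mathcal O(\sqrt{|W_n|/\log\log k_n})$.

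For Poisson processes, Assumptions (i)--(ii) can be removed. The jittering used by \citet{coeurjolly} makes the scores exactly Gaussian, and this gives the whole range in \eqref{eq:law}, down to $\rho_n=1$.

\begin{theorem}\label{thm:poisson}
Assume that $\rho_n\ge1$, $p_n\to\infty$ and $\Lambda_n\to\infty$, and let $\eta>0$. There is an estimator $\widehat\lambda^{\mathrm{Poi}}$, depending on $(\varepsilon,L_n,\rho_n,\chi,\eta)$, such that for Poisson processes
\[
\P\big(|\widehat\lambda^{\mathrm{Poi}}-\lambda|>(1+\eta)\chi r_n\big)\to0,
\]
where $\sigma^2=\lambda$. The convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$.
\end{theorem}

\section{Comparison with the median-based estimator}\label{sec:median}

Let $\widehat\lambda^{\mathrm{med}}$ be the estimator of \citet{coeurjolly} on a grid of $m_n\times m_n$ cells. It is the median of the cell counts, each increased by an independent uniform variable on $[0,1]$, divided by the area of a cell. Large cells are vulnerable to small defects and small cells to large ones, and no choice escapes both.

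\begin{proposition}
Assume (i)--(ii) and $p_n\to\infty$. There is $\kappa_\varepsilon>0$ with the following property. For every sequence of powers of two $m_n\le\nu$, some blind contamination gives, with probability tending to one,
\[
\widehat\lambda^{\mathrm{med}}-\lambda\ge\kappa_\varepsilon\,\frac{\sigma L_n}{|W_n|}\sqrt{\Lambda_n}.
\]
\end{proposition}

\begin{proof}
If $m_n^2\le p_n\nu$, insert many points into a tiny disc in each cell. The perimeter is $m_n^2\rho_n\le L_n$, and the estimator is as large as we wish.

Otherwise, fill with many points a strip of width $\varepsilon'n$ along a side of $W_n$, where $\varepsilon'\in(0,\varepsilon]$ is dyadic. The standardized counts of the other cells differ from independent $\mathcal N(0,1)$ variables by $\mathcal O(\Delta_n/m_n)=o_\P(1)$ on average. The jitter is negligible because $c_n\to\infty$. So $n(\widehat\lambda^{\mathrm{med}}-\lambda)/(\sigma m_n)$ tends in probability to the normal quantile of order $1/(2-2\varepsilon')$, which is positive. It remains to use $m_n>\sqrt{p_n\nu}=p_n\sqrt{\Lambda_n}$.
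\end{proof}

The estimator $\widehat\lambda$ thus replaces the factor $\sqrt{\Lambda_n}$ by $\sqrt{\log\log\Lambda_n}$. It also removes the factor $\pi/2$ from the variance on clean data.

\section{Conclusion}\label{sec:conclusion}

The error caused by a contaminated planar region is proportional to its perimeter, up to an iterated logarithm. Its area enters only through the factor $1/(1-2\varepsilon)$, and the number of points added plays no role. A least favourable region consists essentially of one large set and of many discs of very different radii.

These results are asymptotic. The error terms in the constant vanish very slowly, and we make no claim about windows of moderate size, for which $a$ and $b$ would have to be calibrated numerically. Three questions remain open. (i) For dependent processes, we do not know the finest resolution at which \eqref{eq:law} can be attained without a model. (ii) Hyperuniform processes, for which $\sigma=0$, are not covered. (iii) In other dimensions, surface area and the square root of volume scale differently, so we expect a single scale to dominate and the constant to be of another nature.

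\appendix
\section{Proofs}\label{sec:proofs}

The letter $\kappa$ stands for positive constants that do not depend on $n$. We use the following classical facts.
\begin{itemize}
\item If $F$ is $1$-Lipschitz for the Euclidean norm and $G$ is a standard Gaussian vector, then $\Var F(G)\le\E\|\nabla F(G)\|^2$ and $\P(F(G)\ge\E F(G)+t)\le e^{-t^2/2}$ for $t\ge0$ \citep{boucheron}.
\item The standardized sum of $m$ i.i.d.\ centred variables distributed as $U$ can be coupled with a $\mathcal N(0,1)$ variable at $L^1$ distance at most $\E|U|^3/\{(\E U^2)^{3/2}\sqrt m\}$ \citep{goldstein}. We call this the $L^1$ Berry--Esseen bound.
\item If none of finitely many disjoint compact subsets of the plane separates two given points, then neither does their union. This follows by induction from Janiszewski's theorem \citep[Chapter~1]{pommerenke}.
\end{itemize}

\subsection{Auxiliary results}

In this subsection the unit of length is the side of a pixel, and $a\to\infty$ is arbitrary. We fix $\omega\in(0,1]$ and a standard Gaussian vector $G=(G_C)$ independent of the tree. Scalars are added to vectors coordinatewise. For $Q\in\cD_m$, put
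\[
G_Q=\frac1{h_m}\sum_{C\subset Q}G_C,\qquad
\xi_Q(\mu)=\frac{V_Q(\omega G+\mu/h_m)}{h_m}-\omega G_Q-\mu,\qquad
\xi_Q^*=\sup_{|\mu|\le a/2}|\xi_Q(\mu)| .
\]
The first lemma says that trimming hardly affects Gaussian scores.

\begin{lemma}\label{lem:gauss}
Given the tree, $\E(\xi_Q^*)^2\le\kappa e^{-a^2/32}$ for every cell $Q$.
\end{lemma}

\begin{proof}
Let $|\mu|\le a/2$ and $z=\omega G+\mu/h_m$. Consider a cell of level $1\le j\le m$ inside $Q$, and let $x$ collect the values $V_{Q'}(z)$ at its children. These values are $h_{j-1}$-Lipschitz functions of disjoint sets of coordinates of $G$. Hence $\|x\|/h_{j-1}$ is $1$-Lipschitz in $G$, and each value has variance at most $h_{j-1}^2$. By oddness, its mean is at most $|\mu|h_{j-1}^2/h_m$ in absolute value. There are $(h_j/h_{j-1})^2\le b^2$ children, so $\E\|x\|/h_{j-1}\le b+|\mu|\le3a/4$. It follows that
\[
\P(\|x\|\ge K_jh_{j-1})\le e^{-(a/4+\sqrt{2\log j})^2/2}\le e^{-a^2/32}\,j^{-1}e^{-\sqrt{2\log j}} .
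\]
The sum $\delta$ of these bounds over all $j\ge1$ is at most $\kappa e^{-a^2/32}$.

On the open set $\{\|x\|<K_jh_{j-1}\}$, the Cauchy--Schwarz inequality gives $f_j(x)=\sum_ix_i$. Therefore each partial derivative $\partial_CV_Q(z)$, which lies in $[0,1]$, equals $1$ with probability at least $1-\delta$. This gives $\Var\xi_Q(\mu)\le\delta$ and $|\frac{d}{d\mu}\E\xi_Q(\mu)|\le\delta$. Since $\E\xi_Q(0)=0$, we obtain $\E\xi_Q(\mu)^2\le\delta+\delta^2a^2/4$. Finally $\xi_Q$ is nonincreasing in $\mu$, so $\xi_Q^*=|\xi_Q(a/2)|\vee|\xi_Q(-a/2)|$.
\end{proof}

In the next two lemmas, $A$ is a random subset of the window with $|A|\le\varepsilon\nu^2$. Its boundary is covered by closed curves with
\[
\sum_il_i\le p\nu,\qquad\sum_i(l_i\vee1)\le\bar p\nu,
\]
where $p\le\bar p$ are deterministic. The tree is independent of $(A,G)$ and the curves taken together.

\begin{lemma}\label{lem:geometry}
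There is a family $\cS$ of pieces, determined by the curves and the tree, with the following properties.

\noindent(a) $\displaystyle\sum_{S\in\cS}\sqrt{|S|}\le6\bar p\nu$, and $\displaystyle\sum_{S\in\cS,\,j(S)\ge2}\sqrt{|S|}\le(1+o_\P(1))\frac{p\nu}{2\sqrt\pi}$.

\noindent(b) For every level $m$, the set $A\cap Q$ is covered by the pieces of level at most $m$ for all $Q\in\cD_m$, apart from a fraction at most $\varepsilon+\kappa\bar ph_m/\nu$ of exceptional cells.

\noindent(c) If $p\le1$, then $\cS$ covers $A$.
\end{lemma}

\begin{proof}
Project the curves onto the closed window, and concatenate those that intersect. Neither sum of lengths increases, so we may assume that the curves are disjoint. Let $H_i$ be the convex hull of the $i$th curve. It has diameter at most $l_i/2$ and perimeter at most $l_i$. By the isoperimetric inequality, $|H_i|\le l_i^2/(4\pi)$. A curve of length $l$ meets at most $4(l/h+1)$ cells of side $h$. So the cells of side $h$ meeting $H_i$ have total area at most
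\begin{equation}\label{eq:area}
l_i^2/(4\pi)+4hl_i+4h^2 .
\end{equation}

For each curve with $l_i\le\nu$, let $j\ge1$ be the smallest level with $h_j\ge l_i$. The hull $H_i$ meets at most four cells of level $j$. In each of them, the children meeting $H_i$ form a piece. Let $\cS$ be the family of all these pieces.

(a) Since $h_{j-1}\le l_i\vee1$, the pieces of the $i$th curve have total area at most $9(l_i\vee1)^2$. The square roots of their areas therefore add up to at most $6(l_i\vee1)$. This proves the first bound.

Call a curve with $j\ge2$ \emph{well placed} if $h_{j-1}\le l_i/q$ and $H_i$ meets only one cell of level $j$. It then yields a single piece, and $\sqrt{|S|}\le l_i\{1/(4\pi)+8/q\}^{1/2}$ by \eqref{eq:area}. The interval $(l_i/q,ql_i)$ contains at most $2\log_2q+1$ powers of two. Each belongs to $\{2^{q_0},2^{q_0}b,2^{q_0}b^2,\dots\}$ with probability at most $1/q$. Suppose that none does and that $j\ge2$. Then $l_i\ge2$ and $h_{j-1}\le l_i/q$, and either $h_j=\nu$ or $h_j\ge ql_i$. In the first case there is only one cell of level $j$. In the second, the random translation makes $H_i$ meet several cells with probability at most $2(l_i/2+1)/h_j\le2/q$. Since $q\to\infty$, Markov's inequality shows that the curves with $j\ge2$ that are not well placed have total length $o_\P(p\nu)$. The second bound follows.

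(b) Call a curve \emph{short} if $m\ge1$ and $l_i\le h_m$, and \emph{long} otherwise. The union $H$ of the hulls of the short curves is covered by pieces of level at most $m$, and $|H|\le h_mp\nu$. Declare $Q\in\cD_m$ exceptional in three cases:
\begin{enumerate}
\item $Q$ meets a long curve;
\item $Q$ is split into several rectangles by the reduction modulo $\nu$, and meets the hull of a long curve;
\item $Q\subset A\cup H$.
\end{enumerate}
Split cells lie along the sides of the window. So each long curve accounts for at most $\kappa(l_i\vee1)/h_m$ cells of the first two kinds. The exceptional cells thus have total area at most $\varepsilon\nu^2+\kappa h_m\bar p\nu$.

A point outside all the hulls is separated from distant points by no curve. By Janiszewski's theorem it is not separated from them by $\partial A$. Hence $A\subset\bigcup_iH_i$. This proves (c), and shows that $A\cap Q\subset H$ for a split cell that is not exceptional.

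Any other non-exceptional cell $Q$ is convex and contains a point $y\notin A\cup H$. Let $y'\in Q\setminus H$. No long curve separates $y$ from $y'$, because it misses $Q$. No short curve does, because both points lie outside its hull. By Janiszewski's theorem again, $y'\notin A$. Thus $A\cap Q\subset H$.
\end{proof}

We now combine the two lemmas with Proposition~\ref{prop:det}. A pixel is called \emph{clean} if it does not meet $A$. We may take $\chi=1$ if $A$ and its curves are independent of $G$, and we take $\chi=2$ in general.

\begin{lemma}\label{lem:key}
There are random variables $M=\mathcal O_\P(1)$ and $0\le\Pi_0\le\dots\le\Pi_J$ with
\begin{equation}\label{eq:Pi}
\Pi_m\le(\chi+o_\P(1))\frac{K_m\,p}{2\sqrt\pi}+\mathcal O_\P(a\bar p),
\end{equation}
where the $o_\P$ and $\mathcal O_\P$ terms do not depend on $m$, such that the following holds for all vectors $z$ and $e\ge0$.

\noindent(a) If $s\ge a/8$ and $z_C\le\omega G_C-s/\nu+e_C$ for all clean pixels, then
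\[
\Gamma_s(z)\le-\Big(1-2\varepsilon-\frac M{\sqrt a}-\frac{\kappa\bar p}\nu\Big)s+\Pi_{m(s)}+\frac1\nu\sum_Ce_C .
\]
The same bound holds for $-\Gamma_s(z)$ if $z_C\ge\omega G_C+s/\nu-e_C$ for all clean pixels.

\noindent(b) If $p\le1$, $|\mu|\le a/2$ and $|z_C-\omega G_C-\mu/\nu|\le e_C$ for all clean pixels, then
\[
\big|\nu^{-1}V_{W_n}(z)-\omega G_{W_n}-\mu\big|\le\Pi_J+\xi^*_{W_n}+\frac1\nu\sum_Ce_C .
\]
\end{lemma}

\begin{proof}
Let $\Xi_Q=|G_Q|+\xi_Q^*$, and let $M/2$ be the maximum over $m$ of the average of $\Xi_Q$ over $\cD_m$. Given the tree, the $\Xi_Q$ of one level are independent and have bounded second moments. The numbers of cells at the different levels are distinct powers of four. Chebyshev's inequality, summed over the levels, gives $M=\mathcal O_\P(1)$.

For a piece $S$ of level $j$, put $\bar v_S=\frac a2\sqrt{|S|}+h_{j-1}\sum_{Q'}\Xi_{Q'}$, where $Q'$ runs over the children that form $S$. If $j\le m$ and $|\mu|\le a/2$, then $v_S(\omega G+\mu/h_m)\le\bar v_S$, because $\sqrt{|S|}\le h_m$. With $\cS$ from Lemma~\ref{lem:geometry}, define
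\[
\Pi_m'=\frac1\nu\sum_{S\in\cS,\,j(S)\le m}\Big\{K_{j(S)}\sqrt{|S|}+\big(K_{j(S)}\sqrt{|S|}\big)\wedge\bar v_S\Big\},\qquad\Pi_m=\Pi_m'+\kappa a\bar p .
\]
Since $K_1=a$, Lemma~\ref{lem:geometry}(a) gives \eqref{eq:Pi} with $\chi=2$. Suppose now that the curves are independent of $G$. Given the curves and the tree, $\bar v_S$ has mean at most $(a/2+\kappa b)\sqrt{|S|}$. So $\sum_S\bar v_S=\mathcal O_\P(a\bar p\nu)$, which gives \eqref{eq:Pi} with $\chi=1$.

(a) Let $m=m(s)$ and $\tau=sh_m/\nu$. By the definition of $m(s)$, we have $\tau\ge(a/8)\wedge(a/2b)\ge\sqrt a/2$. Moreover $\tau\le a/2$, unless $m=0$, in which case $\tau=s/\nu$ and $\xi_Q\equiv0$. In both cases
\[
V_Q(\omega G-s/\nu)+\tau h_m\le h_m\Xi_Q,\qquad Q\in\cD_m .
\]
Now $\Gamma_s(z)+s=\nu^{-1}\sum_Q([V_Q(z)]_{\tau h_m}+\tau h_m)$. Each term of the sum is at most $2\tau h_m$, and also at most $(V_Q(z)+\tau h_m)^+$. By the first bound, the exceptional cells contribute at most
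\[
2s(\varepsilon+\kappa\bar ph_m/\nu)\le2\varepsilon s+\kappa\bar p\,(a+s/\nu).
\]
For the other cells we use the second bound. Let $z'$ equal $\omega G-s/\nu$ on the clean pixels and $z$ elsewhere. Then $V_Q(z)\le V_Q(z')+\sum_{C\subset Q}e_C$, and Proposition~\ref{prop:det} compares $V_Q(z')$ with $V_Q(\omega G-s/\nu)$. These cells therefore contribute at most
\[
\frac1\nu\sum_Qh_m\Xi_Q+\Pi_m'+\frac1\nu\sum_Ce_C .
\]
The first term is at most $M\nu/(2h_m)=Ms/(2\tau)\le Ms/\sqrt a$. The second statement is symmetric.

(b) Apply Proposition~\ref{prop:det} to $Q=W_n$, using Lemma~\ref{lem:geometry}(c) and the definition of $\xi^*_{W_n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}

(a) Each $N(C)$ is a sum of $\lceil c_n\rceil$ i.i.d.\ Poisson variables. Apply the $L^1$ Berry--Esseen bound independently in each pixel.

(b) Consider the centred counts in Borel subsets of at most four unit lattice squares. Split the squares into two groups at the largest possible distance $t$. The squares then lie within distance $\kappa(1+t)$ of each other. By Davydov's inequality \citep[Section~1.2]{doukhan}, every mixed moment differs by $\mathcal O(\alpha(t)^{1/5})$ from the value it would have if the groups were independent. So the joint cumulant is $\mathcal O(\alpha(t)^{1/5})$. Summing cumulants, a set $B$ meeting $v$ unit squares satisfies
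\[
\Var N(B)\le\kappa v,\qquad\E(N(B)-\lambda|B|)^4\le\kappa v^2 ,
\]
and a square of side $h\ge1$ has variance $\sigma^2h^2+\mathcal O(h)$.

Cut every pixel into equal squares of side $h\asymp c_n^{1/3}$. Remove from each a margin of width $t=c_n^{\eta}$, with $\eta>0$ small. The margins contribute $\mathcal O(\sqrt{t/h})$ in $L^2$ to the standardized count of a pixel. Let $Z_1,Z_2,\dots$ be the counts in all the reduced squares of $W_n$.

We use the conditional quantile coupling \citep{dedecker}. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_{i-1}$ and the auxiliary variables used so far. The coupling produces $Z_i^*$, distributed as $Z_i$ and independent of $\mathcal F_i$, with
\[
\E|Z_i-Z_i^*|=\int_0^\infty\E\big|\P(Z_i>x\mid\mathcal F_i)-\P(Z_i>x)\big|\,dx
\le2\int_0^\infty\{n^2\alpha(t)\}\wedge\frac{\E Z_1^2}{x^2}\,dx .
\]
This is smaller than every negative power of $n$, and the $Z_i^*$ are i.i.d. Their sum over a pixel has $c_n/h^2$ terms of bounded kurtosis, and variance $\sigma^2c_n(1+\mathcal O(t/h))$. The $L^1$ Berry--Esseen bound gives independent variables $G_C$ with
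\[
\E\Delta_n\le\kappa\sqrt{k_n}\big(\sqrt{t/h}+h/\sqrt{c_n}\big)\le\kappa\sqrt{k_n}\,c_n^{\eta/2-1/6}.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $e_C$ be the $C$th term of the sum in (ii), so that $\sum_Ce_C=\nu\Delta_n$.

\medskip\noindent\textit{Step 1: the scale.} There are $\nu^2/d_n^2$ groups of pixels. A fraction at most $\varepsilon$ of them lie inside $A$. At most $8p_n\nu$ meet $\partial A$, and at most $\nu\Delta_n$ have $\sum e_C>1$. By (i)--(ii), the last two numbers are $o_\P(\nu^2/d_n^2)$. In each remaining group, the empirical standard deviation divided by $\sigma$ is within $2/d_n$ of that of the $G_C$. The latter is within $d_n^{-1/2}$ of $1$, except in a fraction $o_\P(1)$ of the groups. Since $\varepsilon<1/2$, we get $\widetilde\sigma/\sigma=1+o_\P(1/a)$.

So $\sigma\le\widehat\sigma\le e^{3/a}\sigma$ with probability tending to one. On this event $\omega=\sigma/\widehat\sigma$ takes one of at most four deterministic values. We apply Lemma~\ref{lem:key} to each of them, with $p=\bar p=p_n$. For a clean pixel,
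\[
\Big|z_C(\theta)-\omega G_C+\frac{\theta-\lambda}{u\nu}\Big|\le e_C .
\]

\noindent\textit{Step 2: the preliminary estimator.} Put $\Pi=(\Pi_J+\Delta_n)/\beta$. We have $J\le\log_2\nu$ and $a=o(\ell_n)$, so $K_J\le(1+o(1))\ell_n$. By \eqref{eq:Pi} and (ii),
\begin{equation}\label{eq:uPi}
u\Pi\le(\chi+o_\P(1))\,r_n+o_\P(1/n).
\end{equation}
With probability tending to one, $M/\sqrt a+\kappa p_n/\nu\le a^{-1/4}$. Lemma~\ref{lem:key}(a) then gives, for all $s\ge a/8$,
\[
\beta^{-1}\Gamma_s(z(\lambda+su))\le-s+\Pi,\qquad\beta^{-1}\Gamma_s(z(\lambda-su))\ge s-\Pi .
\]
Taking $\theta=\lambda$ in \eqref{eq:pilot} yields $\widetilde\lambda\le\lambda+u\Pi$. If $\theta\le\lambda-ua/4$, take $s=(\lambda-\theta)/(2u)$, so that $\theta+su=\lambda-su$. The expression minimized in \eqref{eq:pilot} is then at least $\theta+u(2s-\Pi)=\lambda-u\Pi$. For the other values of $\theta$, it is at least $\theta>\lambda-ua/4$. Hence
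\begin{equation}\label{eq:pilotbound}
|\widetilde\lambda-\lambda|\le u\,(\Pi\vee a/4),\qquad|\widehat\lambda-\widetilde\lambda|\le ua .
\end{equation}
If $p_n\ge1$, then $ua=o_\P(r_n)$, and (a) follows from \eqref{eq:uPi}.

\medskip\noindent\textit{Step 3: the correction.} By (ii),
\[
|\lstd-\lambda-u\omega G_{W_n}|\le\sigma\Delta_n/n=o_\P(r_n+1/n).
\]
For $p_n\ge1$, (b) therefore follows from (a). Let $p_n<1$. We may assume that $|G_{W_n}|\le a/2$. If $\Pi>a/2$, then \eqref{eq:pilotbound} gives $|\widehat\lambda-\lambda-u\omega G_{W_n}|\le4u\Pi$.

If $\Pi\le a/2$, then $\mu=(\lambda-\widetilde\lambda)/u$ satisfies $|\mu|\le a/2$, and Lemma~\ref{lem:key}(b) applies to $z(\widetilde\lambda)$. The number $\omega G_{W_n}+\mu$ lies in $[-a,a]$, so the clipping in \eqref{eq:final} does not increase the distance to it. Thus
\[
|\widehat\lambda-\lambda-u\omega G_{W_n}|\le u(\Pi+\xi_{W_n}^*).
\]
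By Lemma~\ref{lem:gauss}, $\xi^*_{W_n}=o_\P(1)$. Together with \eqref{eq:uPi}, this proves the bound in (b). Under \eqref{eq:threshold} we have $p_n\ell_n\to0$, and so $n(\widehat\lambda-\lambda)/\sigma=G_{W_n}+o_\P(1)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We first express the fluctuation of the count in a large square as a sum of rare excesses carried by discs. Changing the frequency of these excesses then imitates a change of intensity. Lengths are in the original unit, and we drop the index $n$ from $\rho_n$, $\Lambda_n$ and $\ell_n$.

View $\bX$ as a Poisson process of centres marked by their clusters. Let $Z(B)$ be the total size of the clusters with centre in $B$. Then $\log\E e^{tZ(B)}=|B|\Psi(t)$, where $\Psi$ is smooth near $0$, $\Psi'(0)=\lambda$ and $\Psi''(0)=\sigma^2$.

Choose $\rho_0\in[\rho,2\rho)$ so that $n/\rho_0$ is a power of two. Let $I=\lfloor\log\Lambda/(10\log\log\Lambda)\rfloor$, and let $m$ be the power of two in $[I^2,2I^2)$. For $0\le i\le I$, tile $W_n$ by the \emph{squares of stage $i$}, of side $\rho_0m^i$. Those of stage $I$ are called \emph{blocks}, and their side is denoted by $w$. For large $n$,
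\begin{equation}\label{eq:w}
w\le2\rho\Lambda^{1/4}\le2n\Lambda^{-3/4},\qquad\sqrt{2\log I}\sim\ell .
\end{equation}
Fix a block $B$. Let $\mathcal E$ consist of $B$ and of the discs inscribed in its squares of stages $1,\dots,I$. The \emph{content} of $D\in\mathcal E$ is the marked process in the squares of stage $0$ contained in $D$.

\medskip\noindent\textit{Step 1: decomposition into discs.} We claim that $Z(B)-\lambda|B|=\sum_{D\in\mathcal E}\psi_D$, where $\psi_D$ is a centred function of the values of $Z$ on the squares of stage $0$ contained in $D$, and
\begin{equation}\label{eq:decomp}
\sum_{D\in\mathcal E}\per(D)\,\E|\psi_D|\le(1+o(1))\,\frac{2\sqrt\pi\,\sigma|B|}{\ell}.
\end{equation}

Fix $\delta\in(0,1)$ and put $K=(1-\delta)\sqrt{2\log I}$. We define variables $U_Q$ which, at each stage $i$, are i.i.d.\ and centred, with variance $\sigma_i^2|Q|$. At stage $0$, let $U_Q=Z(Q)-\lambda|Q|$, so that $\sigma_0=\sigma$.

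Let $Q$ be of stage $i+1$, with inscribed disc $D$. The squares of stage $i$ contained in $D$ cover a fraction $\vartheta\le\pi/4$ of $Q$, and $\vartheta\to\pi/4$. Let $V$ be the sum of their variables, and $V'$ the sum over the other squares of stage $i$ in $Q$. With $s^2=\Var V=\sigma_i^2\vartheta|Q|$, put
\[
Y_D=V-[V]_{Ks},\qquad\psi_D=Y_D-\E Y_D,\qquad U_Q=V+V'-\psi_D .
\]
Finally put $\psi_B=U_B$. The $\psi_D$ then add up to $Z(B)-\lambda|B|$.

The kurtosis of $U_Q$ is bounded uniformly in the stage. This holds at stage $0$ because $\rho_0\ge1$. If it holds at stage $i$ and $m$ is large, then $V$ and $V'$ have kurtosis at most $4$. Hence
\[
\|U_Q\|_4\le2\|V\|_4+\|V'\|_4\le3\sqrt2\,\sigma_i\sqrt{|Q|},\qquad\|U_Q\|_2\ge\|V'\|_2\ge\sigma_i\sqrt{|Q|/5},
\]
and the kurtosis at stage $i+1$ is at most $10^4$.

The map $x\mapsto x-[x]_K$ is odd and $1$-Lipschitz. So the $L^1$ Berry--Esseen bound gives
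\[
|\E Y_D|\le\kappa s/m,\qquad\big|\E|Y_D|-s\gamma_K\big|\le\kappa s/m,
\]
where $\gamma_K=\E(|\mathcal N(0,1)|-K)^+=I^{-(1-\delta)^2+o(1)}$. Since $m\ge I^2$, we have $\E|\psi_D|\sim\E|Y_D|\sim s\gamma_K$, uniformly in $i$.

Next, $V^2\ge[V]_{Ks}^2+2Ks|Y_D|$, and $V$ is independent of $V'$. Therefore $(\sigma_i^2-\sigma_{i+1}^2)|Q|\ge2Ks\,\E|Y_D|$, which implies
\begin{equation}\label{eq:decrement}
(\sigma_i-\sigma_{i+1})\,|Q|\ge K\sqrt{\vartheta|Q|}\;\E|Y_D| .
\end{equation}
We have $\per(D)=\pi\sqrt{|Q|}\sim2\sqrt\pi\sqrt{\vartheta|Q|}$. Summing \eqref{eq:decrement} over squares and stages, the discs contribute at most $(1+o(1))2\sqrt\pi\sigma|B|/K$ to \eqref{eq:decomp}.

Inequality \eqref{eq:decrement} also gives $\sigma_{i+1}\le(1-\gamma_K)\sigma_i$ for large $n$. Thus $\sigma_I\le\sigma e^{-I\gamma_K}=o(1/\ell)$, and $\per(B)\E|\psi_B|\le4\sigma_I|B|$ is negligible. Letting $\delta\to0$ slowly proves \eqref{eq:decomp}.

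\medskip\noindent\textit{Step 2: the alternative.} In case (a), let $\varepsilon'<\varepsilon$ be a dyadic number so close to $\varepsilon$ that $\theta=(1-\eta)(1-2\varepsilon')/(1-2\varepsilon)<1$. In case (b), let $\varepsilon'=0$ and $\theta=1-\eta$.

Define $\bX_n'$ by multiplying the intensity measure of the marked centres by $\exp(t\times\text{cluster size})$, where $\Psi'(t)=\lambda_n'$. It is a cluster process, and it is Poisson if $\bX$ is. Since $t\sigma^2\sim\lambda_n'-\lambda\to0$,
\begin{equation}\label{eq:t}
t\sigma\sim\frac{\theta\chi L_n\ell}{\sqrt\pi(1-2\varepsilon')n^2},\qquad t\le\frac{\kappa\ell}{\rho\Lambda},\qquad
x:=t^2\sigma^2|B|\le\kappa\ell^2\Lambda^{-3/2}.
\end{equation}
Let $\Q$ and $\Q'$ be the laws of the two marked processes in $B$. Expectations are under $\Q$. We have $d\Q'/d\Q=\exp\{tZ(B)-|B|\Psi(t)\}$. This density has variance $e^{x(1+\mathcal O(t))}-1$, and its covariance with $tZ(B)$ is $x(1+\mathcal O(t))$. Hence
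\[
\E\Big(\frac{d\Q'}{d\Q}-1-t\{Z(B)-\lambda|B|\}\Big)^2=\mathcal O(x^2+xt)=\mathcal O(x^{3/2}).
\]
Put $\varphi_D=t\psi_D$ for the discs, and let $\varphi_B$ be $t\psi_B$ plus this centred remainder. Since $wx^{3/4}=t\sigma|B|x^{1/4}=o(t|B|/\ell)$, we get from \eqref{eq:decomp} and \eqref{eq:t}
\begin{equation}\label{eq:Theta}
\frac{d\Q'}{d\Q}=1+\sum_{D\in\mathcal E}\varphi_D,\qquad
\Theta:=\frac12\sum_{D\in\mathcal E}\per(D)\,\E|\varphi_D|\le(\theta+o(1))\frac{\chi L_n|B|}{(1-2\varepsilon')n^2}.
\end{equation}
Let $F$ and $F'$ be the vertical strips of width $\varepsilon'n$ along the left and right sides of $W_n$. For large $n$ they are unions of blocks.

\medskip\noindent\textit{Step 3: blind contaminations.} Put $\varpi=\sum_D\E\varphi_D^+=\sum_D\E\varphi_D^-$. By \eqref{eq:w} and \eqref{eq:Theta}, $\varpi\le\Theta/\rho\le\kappa\Lambda^{-1/2}$. Independently of the process, select at most one set of $\mathcal E$, the set $D$ having probability $\E\varphi_D^+$. The selected set has mean perimeter $\Theta$.

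Let $\Q_D$ be the law under $\Q$ of the content of $D$, and let the index $D^c$ refer to the rest of the block. In the first model, replace the content of the selected set by an independent sample with law proportional to $\varphi_D^+\Q_D$. In the second model, use $\varphi_D^-\Q_D$. The resulting laws on $B$ are
\[
\mu=(1-\varpi)\Q+\sum_D\varphi_D^+\Q,\qquad\mu'=(1-\varpi)\Q'+\sum_D(\varphi_D^-\Q_D)\otimes\Q'_{D^c}.
\]
By the identity in \eqref{eq:Theta},
\[
\mu'-\mu=-\varpi(\Q'-\Q)+\sum_D(\varphi_D^-\Q_D)\otimes(\Q'_{D^c}-\Q_{D^c}).
\]
So the measures $(\mu'-\mu)^+$ and $(\mu'-\mu)^-$ have a common mass $y\le\kappa\varpi\sqrt x$.

We remove this difference as in \citet{chen}. With probability $y/(1+y)$, replace the whole block instead, by a sample from $(\mu'-\mu)^+/y$ in the first model and from $(\mu'-\mu)^-/y$ in the second. Both laws become $(\mu\vee\mu')/(1+y)$. The additional mean perimeter is at most $4wy\le\kappa\varpi t|B|=o(L_n|B|/n^2)$.

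Do this independently in all the blocks outside $F\cup F'$. In the first model, resample $F$ from the law of the second. In the second model, resample $F'$ and the complement of $W_n$ from the law of the first. The two modified processes have the same law. In each model, the sets selected in the blocks have mean total perimeter at most $(\theta+o(1))L_n$, by \eqref{eq:Theta} with $\chi=1$.

\medskip\noindent\textit{Step 4: arbitrary contaminations.} Consider the vector of the values of $Z$ on the squares of stage $0$ in $B$. Define the distance between two such vectors as the least total perimeter of a subfamily of $\mathcal E$ such that each square on which they differ is contained in one of its members. This is a metric on a countable set, and it is bounded by $4w$.

Let $f$ be $1$-Lipschitz for this metric. When the content of $D$ varies and the rest is fixed, $f$ stays in an interval of length $\per(D)$. Also $\varphi_D$ is centred and independent of the rest. Therefore
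\[
\int f\,d\Q'-\int f\,d\Q=\sum_D\E(f\varphi_D)\le\Theta .
\]
By the Kantorovich--Rubinstein theorem \citep[Theorem~5.10]{villani}, the two vectors can be coupled at mean distance at most $\Theta$. Given the vector, the marked processes in the different squares are independent, with the same conditional laws under $\Q$ and $\Q'$. So we may take them equal in every square where the values of $Z$ agree.

Use this coupling independently in all the blocks outside $F\cup F'$, and an independent coupling elsewhere. Form the marked process that equals the second one on the left half of $W_n$ and the first one everywhere else. It differs from the first process only in $F$ and in the sets selected in the left half. It differs from the second only in $F'$, in the sets selected in the right half, and outside $W_n$. In each half the coupled blocks have area $(1-2\varepsilon')n^2/2$. By \eqref{eq:Theta} with $\chi=2$, the sets selected in each half have mean total perimeter at most $(\theta+o(1))L_n$.

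\medskip\noindent\textit{Step 5: the constraints.} In Steps 3 and 4, the blocks contribute independent perimeters, each at most $4w$. Moreover $w=o(L_n)$, by \eqref{eq:w} and $\liminf p_n\ell>0$. By Chebyshev's inequality, the selected sets have total perimeter at most $(\theta+o_\P(1))L_n$. Their area is at most $w$ times this perimeter, and $wL_n\le2n^2\Lambda^{-3/4}$.

The points of the process change only within distance $R$ of the modified centres. Dilating a selected set by $R$ and intersecting it with $W_n$ multiplies its perimeter and its area by at most $1+o(1)$, since the set is a disc or a square of diameter at least $m\rho$. In case (a), we add a dilated strip and a frame of width $R$ along $\partial W_n$. They have perimeter $\mathcal O(n)=o(L_n)$ and area at most $(\varepsilon'+o(1))n^2$. In case (b) there is no strip and no frame.

Both constraints thus hold with probability tending to one. When they fail, we leave the pattern unchanged. In Step 3 this decision depends only on the selected sets, so the contaminations remain blind. The two observed laws are at total variation distance $o(1)$. Finally, no number is at distance less than $(\lambda_n'-\lambda)/2$ from both $\lambda$ and $\lambda_n'$, which gives the statement on estimators.\hfill$\square$

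\subsection{Proof of Theorem~\ref{thm:poisson}}

Take $a=(\log\log\Lambda_n)^{1/6}$, and choose $\nu$ so that the side $\sqrt{c_n}=n/\nu$ of a pixel lies in $[a\rho_n,2a\rho_n)$. Then $c_n\to\infty$, and Lemma~\ref{lem:key} applies with $p=p_n$, $\bar p=2ap_n$ and $\omega=1$. Put
\[
s=\frac{(1+\eta)\chi\,p_n\ell_n}{2\sqrt\pi(1-2\varepsilon)} .
\]
Since $\nu\asymp p_n\Lambda_n/a$, both $s/\nu$ and $\bar p/\nu$ tend to zero. For large $n$ we have $s\ge a/8$ and $m(s)\le\log_2\Lambda_n$. So $K_{m(s)}\le(1+o(1))\ell_n$. Also $a\bar p=o(s)$.

Let $F_v$ be the distribution function of the sum of a Poisson variable with mean $v$ and an independent uniform variable on $[0,1]$. Let $\Phi$ be the standard normal distribution function. With independent uniform variables $U_C$, define
\[
z_C(\theta)=\Phi^{-1}\big(F_{\theta c_n}(N_\bY(C)+U_C)\big),\qquad
\widehat\lambda^{\mathrm{Poi}}=\inf\{\theta>0:\Gamma_s(z(\theta))\le0\}.
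\]
Let $z_C^0(\theta)$ be the same score computed from $\bX$. The variables $G_C=z_C^0(\lambda)$ are independent and exactly $\mathcal N(0,1)$. Write $\pi_v$ for the Poisson mass function. For an integer $j\ge0$ and $y\in(0,1)$,
\[
-\frac{\partial}{\partial v}\Phi^{-1}(F_v(j+y))=\frac{(1-y)\pi_v(j-1)+y\pi_v(j)}{\Phi'\big(\Phi^{-1}(F_v(j+y))\big)}>0 .
\]
In particular $\Gamma_s(z(\theta))$ is nonincreasing in $\theta$. By Stirling's formula and the central limit theorem, the right-hand side is $(1+o(1))v^{-1/2}$ as $v\to\infty$, uniformly when $|j-v|/\sqrt v$ stays bounded.

Let $\theta_\pm=\lambda\pm s\sqrt\lambda/n=\lambda\pm(1+\eta)\chi r_n$. We have $(\theta_+-\lambda)c_n=\sqrt{\lambda c_n}\,s/\nu$. Integrating the derivative gives $z_C^0(\theta_+)=G_C-B_Cs/\nu$, where the $B_C$ are nonnegative, identically distributed and tend to $1$ in probability. Put $e_C=(1-B_C)^+s/\nu$. By bounded convergence, $\nu^{-1}\sum_Ce_C=o_\P(s)$. Lemma~\ref{lem:key}(a) yields
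\[
\Gamma_s(z(\theta_+))\le-(1-2\varepsilon)s+\frac{\chi p_n\ell_n}{2\sqrt\pi}+o_\P(s),
\]
which is negative with probability tending to one. In the same way $\Gamma_s(z(\theta_-))$ is positive with probability tending to one. On these events $\theta_-\le\widehat\lambda^{\mathrm{Poi}}\le\theta_+$. The argument applies along any sequence of intensities in a compact subset of $(0,\infty)$, which gives the uniformity.\hfill$\square$

\end{document}
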